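\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Sig}{\mathrm{Sig}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\minht}{\textsc{MinHash}}

\title{Maintaining Every Hash-Based Signature\\ over Fully-Dynamic Data Streams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which signatures of a set can be kept \emph{exactly} up to date, in small memory, while elements are inserted and deleted. Clementi, Gual\`a, Pep\`e Sciarria and Straziota [WSDM'25] do this for $k$-\minht\ with the help of recovery queries, which re-read the set. They ask what can be done for other similarity notions. We give an answer that does not depend on the signature.

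Consider any signature of a multiset of randomly hashed keys that can be computed with $s$ bits of memory when there are insertions only. We prove that, with high probability, it can be decoded exactly from a \emph{linear} sketch of $s\cdot\mathrm{polylog}(nN)$ bits, where $N$ is the universe size and $n$ bounds the multiset size. It can therefore be maintained over legal fully-dynamic streams with no recovery at all. Without hashing this is false, but the same space gives, with certainty, the signature of the input padded with $s\cdot\mathrm{polylog}(nN)$ fixed elements. For non-legal streams, we show that every duplicate-insensitive hash-based signature of rank $k$ can be maintained with $O(k\log N)$ words and constant amortized recovery cost.

The main tool is a smoothing lemma for finite commutative monoids, in the spirit of reverse Minkowski theorems for lattices. Our bounds concern memory and recoveries, not running time.
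\end{abstract}

\section{Introduction}\label{sec:intro}

Similarity search over a large collection of sets usually runs on short \emph{signatures}. Examples are $k$-\minht\ and its variants for the Jaccard similarity \cite{Broder,DKT}, SimHash for the cosine similarity \cite{Charikar}, and bit sampling for the Hamming distance \cite{IM}. When the sets change over time, we would like to return the very signature that a computation from scratch would produce. Every estimator and every index built for the static signature then works unchanged. In particular, this holds for \emph{Similarity Estimation} (SE) and \emph{All Candidate Pairs} (ACP) queries.

Signatures are designed so that insertions are easy. Deletions are harder, since the operation that adds an element need not be invertible: a minimum forgets the second smallest value, and a saturated counter forgets its count. Known solutions are tailored to one similarity or one signature. Bury, Schwiegelshohn and Sorella \cite{BSS} maintain an approximate substitute for \minht\ over \emph{legal} streams, in which every update really changes the set. Clementi et al.\ \cite{CGPS} maintain the exact $k$-\minht\ over arbitrary streams with $O(k\log N)$ words per set. They work in the \emph{Data Stream with Recovery} model, where the algorithm may re-read the current set at a cost equal to its size. They close by asking whether their buffers can serve other similarity notions.

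Behind this lies a general question.
\begin{quote}
\emph{If a signature can be maintained in small memory under insertions, can it be maintained in about the same memory under deletions too?}
\end{quote}
Some hypothesis is needed. The maximum of a subset of $[N]$ takes $O(\log N)$ bits under insertions, but $\Omega(N)$ bits over legal streams without recovery (Section~\ref{ssec:analysis}). However, all the signatures above share a feature that the maximum lacks: they see the keys only through a random hash function. We show that this feature suffices.

\subsection{Our Contribution}

A signature is \emph{$s$-incremental} if it is a function of the multiset of inserted elements and can be computed in one pass with $s$ bits. A random signature is \emph{hash-based} if renaming the keys does not change its distribution. Let $n$ bound the size of the multisets, let $\delta$ be the failure probability of a query, and let $\ell=\Theta(\log(nN/\delta))$. We prove the following.
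\begin{itemize}
\item \textbf{Legal streams (Theorem~\ref{thm:main}).} Every hash-based $s$-incremental signature can be decoded exactly, with probability $1-\delta$, from a linear sketch of $O(s\ell^7)$ bits. No recovery query is needed, and the stream may have any length.
\item \textbf{No hashing (Theorem~\ref{thm:worst}).} For \emph{every} $s$-incremental signature there is a fixed multiset $c$ of size $O(s\ell^5)$ such that a linear sketch of $O(s\ell^7)$ bits of the input $a$ determines the signature of $a+c$. This holds for all inputs, without error.
\item \textbf{Non-legal streams (Theorem~\ref{thm:nonlegal}).} Every duplicate-insensitive hash-based signature of rank $k$ can be maintained exactly, with high probability, over arbitrary streams of polynomial length with $O(k\log N)$ words. All recoveries together read at most one element per deletion. The space bound of \cite{CGPS} thus holds for this whole class.
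\end{itemize}
The first item is the main result. It assumes nothing about the structure of the signature or about what it is used to estimate. A linear sketch is itself incremental. So, up to polylogarithmic factors in memory, anything that can be computed exactly from hashed keys under insertions can also be computed by a linear sketch.

These are statements about memory. The sketching matrix and the decoder depend on the signature but not on the data, and they are shared by all sets of the collection. As with the hash functions, we do not count their description, and we do not bound the time needed to build or evaluate them. The constants are large. For the standard signatures, direct constructions remain better; our point is that there are no exceptions.

\paragraph{Paper's Organization.}
Section~\ref{sec:prel} gives the model and the known results that we use. Section~\ref{sec:comparison} discusses earlier work. Section~\ref{sec:linear} builds and analyzes the linear sketch, and Section~\ref{sec:nonlegal} treats non-legal streams. Section~\ref{sec:future} lists open problems.

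\section{Preliminaries}\label{sec:prel}

Let $U=[N]$. A multiset is a vector $a\in\mathbb N^U$, and $|a|$ is the sum of its entries. Sets are identified with their indicator vectors, and $a|_P$ is the restriction of $a$ to $P\subseteq U$. We write $\|\cdot\|$ for the Euclidean norm of a vector, matrix or tensor.

An update adds $\pm1$ to one entry. A stream is \emph{legal} if the current vector is always a multiset of size at most $n$; this includes the legal set streams of \cite{BSS,CGPS}. Streams are fixed independently of all random choices. We assume $n,N\ge2$ and $\delta\le1/2$.

\begin{definition}
A \emph{signature} is a function $\Sig$ on the multisets of size at most $n$. It is \emph{$s$-incremental} if some deterministic algorithm with at most $2^s$ memory states, reading the elements of $a$ in any order, outputs $\Sig(a)$. We always take $s\ge\log_2(n+2)$. A random signature is \emph{hash-based} if $\Sig\circ\pi$ has the same distribution as $\Sig$ for every permutation $\pi$ of $U$.
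\end{definition}

The memory state may depend on the order of the insertions, but the output may not. Repeated elements may be ignored, as in \minht, or counted, as in SimHash. Any function of the multiset of values $h(x)$ is hash-based, if $h$ is a fully random function or a uniformly random permutation.

\paragraph{The monoid of a signature.}
Write $a\equiv a'$ if both sizes exceed $n$, or if $|a|=|a'|\le n$ and $\Sig(a+e)=\Sig(a'+e)$ for all multisets $e$ with $|a+e|\le n$. This equivalence is preserved by addition. Its classes therefore form a commutative monoid $M$, and the class map $\sigma:\mathbb N^U\to M$ satisfies
\[
\sigma(a+a')=\sigma(a)+\sigma(a').
\]
For $|a|\le n$, the class $\sigma(a)$ determines $\Sig(a)$. Two multisets of equal size that lead to the same memory state are equivalent, so $|M|\le(n+1)2^s+1\le2^{2s}$. After doubling $s$, we may assume that
\[
|M|\le2^s\qquad\text{and}\qquad s\ge4 .
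\]
We say that $\mu\in M$ \emph{divides} $\mu'\in M$ if $\mu'=\mu+\mu''$ for some $\mu''\in M$. Cancellation is not available in $M$.

\paragraph{Tools.}
We use two published theorems.

\begin{theorem}[\cite{Ban,ALS}]\label{thm:signs}
For all $v_1,\dots,v_t\in\R^r$ with $\|v_i\|\le1$, there are signs such that every prefix sum of $\pm v_1,\dots,\pm v_t$ has $\ell_\infty$ norm $O(\log(2rt))$.
\end{theorem}

\begin{corollary}\label{cor:order}
If moreover $\sum_iv_i=0$, the vectors can be reordered so that every (unsigned) prefix sum has $\ell_\infty$ norm $O(\log(2rt))$.
\end{corollary}
\begin{proof}
This is Chobanyan's well-known argument. Take an order that minimizes the largest norm $\beta$ of a prefix sum $S_j$. Let $S'_j$ be the signed prefix sums given by Theorem~\ref{thm:signs}, of norm at most $\gamma$. List the vectors with sign $+$ in order, followed by the others in reverse order. The new prefix sums have the form $(S_j+S'_j)/2$ or $-(S_j-S'_j)/2$. Hence $\beta\le(\beta+\gamma)/2$.
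\end{proof}

\begin{theorem}[Frankl and Kupavskii \cite{FK}]\label{thm:FK}
Let a family contain a fraction $\alpha$ of the $m$-subsets of a set of size at least $tm$. Choose $t$ pairwise disjoint $m$-subsets uniformly at random, and let $\chi$ be the number of them in the family. Then $\Pr[|\chi-\alpha t|\ge2\beta\sqrt t]\le2e^{-\beta^2/2}$ for all $\beta>0$. In particular, $\Pr[\chi=0]\le2e^{-\alpha^2t/8}$.
\end{theorem}

We also use two standard consequences of the Hermite expansion.
\begin{enumerate}[label=(G\arabic*)]
\item\label{G1} Let $G\sim\Nor(0,\Sigma)$ and let $F$ be smooth with bounded derivatives. Put $v=\E\nabla F(G)$ and $h=\E\|\Sigma^{1/2}\nabla^2F(G)\Sigma^{1/2}\|^2$. Then
\[
\Var\big(F(G)-\ip vG\big)\le h/2,\qquad \E\|\Sigma^{1/2}\nabla F(G)\|^2\le v^\top\Sigma v+h .
\]
\item\label{G2} Let $X$ be a centered Gaussian with covariance $\succeq\tau I$, and let $\zeta$ be bounded and measurable. Then $x\mapsto\E\zeta(x+X)$ is smooth, and
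\[
\|\nabla^k_x\,\E\zeta(x+X)\|^2\le k!\,\tau^{-k}\,\E\zeta(x+X)^2\qquad(k\ge0).
\]
For covariance $\tau I$ this is Bessel's inequality. The general case follows by averaging over the remaining independent Gaussian.
\end{enumerate}

\section{Comparison with previous solutions}\label{sec:comparison}

\begin{table}[t]
\centering\small
\begin{tabular}{l|llll}
\toprule
 & Signatures & Streams & Recovery & Space per set\\
\midrule
\cite{CGPS} & $k$-\minht & arbitrary & yes & $O(k\log N)$ words\\
Theorem~\ref{thm:nonlegal} & duplicate-insensitive, rank $k$ & arbitrary & yes & $O(k\log N)$ words\\
Theorem~\ref{thm:main} & all $s$-incremental & legal & no & $O(s\log^7N)$ bits\\
\bottomrule
\end{tabular}
\caption{Exact maintenance of hash-based signatures, when $n$, $1/\delta$ and the stream length are polynomial in $N$. Only the first row comes with running-time bounds and explicit hash functions.}
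\label{tab:comparison}
\end{table}

Table~\ref{tab:comparison} compares our results with \cite{CGPS}. For particular signatures, linear sketches are known. SimHash is the sign of a linear map. A \minht\ value can be found by nested subsampling and sparse recovery, as in $\ell_0$ sampling \cite{JST}. Our sketch also has nested levels with sparse recovery on each. A sample cannot be enough in general, since a signature may depend on every element of the input.

A well-known line of work turns streaming algorithms into linear sketches \cite{LNW,AHLW,HLY,JLY}, with limits shown in \cite{KP}. Those theorems start from an algorithm that \emph{already} supports deletions or modular updates, and they rely on the resulting group structure. We start from insertions only. The view of sketches as commutative monoids appears, for example, in \cite{PW}. Summaries whose output depends on the order of updates or merges, such as those in \cite{ACHPWY}, are not signatures in our sense.

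The closest general result that we know is due to Cohen, Nelson, Sarl\'os, Singhal and Stemmer \cite{CNSSS}, who use it for adaptive attacks. For a duplicate-insensitive sketch, they show that once a large random base set is added to the input, a small pool of keys determines the sketch. For sketches that are already linear, they count distinct subset sums to write most columns as $\{-1,0,1\}$-combinations of others. We use the same two counting arguments in Lemmas~\ref{lem:most} and~\ref{lem:bottom}; the one for pools goes back to Clarkson \cite{Clarkson}. Theorem~\ref{thm:worst} can be seen as a base-set theorem for arbitrary monoids, and Theorem~\ref{thm:main} removes the base set.

Three further ideas come from elsewhere. Reverse Minkowski theorems \cite{DR,RSD} say, roughly, that a Gaussian of polylogarithmic width is nearly uniform modulo a lattice unless some projection gives a volume obstruction. They inspired Lemma~\ref{lem:smooth}, which we prove from scratch because a monoid provides no lattice. Reordering vectors to keep a walk in a small region is the use of the Steinitz lemma familiar from integer programming \cite{EW}. Walks with a stationary Gaussian law are used in discrepancy theory \cite{LSS}.

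\section{The Linear Sketch of a Signature}\label{sec:linear}

\paragraph{Main Technical Ideas.}
Since $M$ is small, many sums coincide. This gives a short tuple $Z$ of elements such that a typical element $x$, in the presence of one copy of $Z$, can be traded for a vector $g(x)\in\{-1,0,1\}^Z$ of changes to the multiplicities of $Z$. It is natural to store $\sum_xa_xg(x)$. If two multisets have the same sum, a sequence of trades turns one into the other. The catch is that multiplicities must stay nonnegative along the way, so we need a reserve of copies of $Z$. We call this reserve the \emph{catalyst}.

The first difficulty is the size of the catalyst. Even in the best order, prefix sums of sign vectors may have entries of order $\sqrt{|Z|}$, which would cost a factor $\sqrt s$ in space. We show that all but $O(s)$ directions of $\R^Z$ are \emph{soft}: any drift along them can be undone by relations of $M$, using only polylogarithmically many copies of $Z$. We then choose the trades to be soft up to a vector of constant length, and such vectors can be ordered well.

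The second difficulty is that we may not add a catalyst to the input. We choose $Z$ so that its class divides the class of almost every large enough random set. A hashed input then supplies its own catalyst, unless it is sparse enough to be stored explicitly.

\subsection{Definitions and Properties}

Fix a signature and its monoid. We assume $s\le N$, since otherwise we can store all $N$ multiplicities. Let $\ell=\lceil C_0\ln(nN/\delta)\rceil$ for a large absolute constant $C_0$, and set
\begin{gather*}
\eta=e^{-\ell},\qquad \varepsilon=e^{-6\ell},\qquad Q=\lceil e^\ell\rceil,\qquad T=6000\,\ell^3,\qquad b=1000\,\ell^2,\qquad B=8b,\\
d=200\,s\ell,\qquad D=30\,d\ell,\qquad K=40D\,(25600\,\ell+1).
\end{gather*}
We take $C_0$ so large that $n$, $N$, $1/\delta$ and $BK$ are at most $e^{\ell/100}$. Note that $BK=O(s\ell^5)$.

A \emph{tuple} is a sequence $Z=(z_1,\dots,z_r)$ of distinct elements of $U$, with $1\le r\le D$. For $p\in\mathbb N^r$ put $\sigma_Z(p)=\sum_ip_i\sigma(z_i)$. Thus $\sigma_Z(\one)=\sigma(Z)$.

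\begin{definition}
A vector $u\in\Z^r$ is a \emph{$t$-move} if $\sigma_Z(p+u)=\sigma_Z(p)$ for some $p$ with $p,\,p+u\in\{0,\dots,t\}^r$. The \emph{label} of a point $x\in\R^r$ is
\[
c_t(x)=\big(x\bmod1,\ \sigma_Z(t\one+\lfloor x\rfloor)\big),
\]
where the entries of $t\one+\lfloor x\rfloor$ are clipped to $[0,2t]$.
\end{definition}

The following properties are immediate. For the first, add $\sigma_Z(p'-p)$ to both sides of the defining equation.
\begin{enumerate}[label=(P\arabic*)]
\item\label{P1} If $u$ is a $t$-move, then so is $-u$, we have $\|u\|_\infty\le t$, and $\sigma_Z(p'+u)=\sigma_Z(p')$ for all $p'\ge t\one$.
\item\label{P2} If $\|x\|_\infty,\|x'\|_\infty\le t$ and $c_t(x)=c_t(x')$, then $x-x'$ is a $2t$-move.
\item\label{P3} If $u$ is a $(b/2)$-move and $\|x\|_\infty\le b/2$, then $c_b(x+u)=c_b(x)$.
\end{enumerate}

Throughout, $X\sim\Nor(0,TI_r)$. The Gaussian tail bound gives
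\begin{equation}\label{eq:tail}
\Pr[\|X\|_\infty>b/2]\le2re^{-b^2/(8T)}\le e^{-20\ell}.
\end{equation}
We measure how much the label reveals about a direction $v$ by the quadratic form
\[
J_Z(v)=\frac1T\,\E\Big[\E\big[\ip vX\mid c_b(X)\big]^2\Big].
\]
This is a normalized Fisher information. It satisfies $0\le J_Z(v)\le\|v\|^2$, and reordering $Z$ only permutes its coordinates. If $Z'$ is $Z$ followed by one more element, then
\begin{equation}\label{eq:mono}
J_{Z'}\big((v,0)\big)\le J_Z(v).
\end{equation}
Indeed, the label for $Z'$ is a function of the label for $Z$ and of the new, independent coordinate, so \eqref{eq:mono} follows from Jensen's inequality.

\begin{definition}
A vector $v\in\R^r$ is \emph{soft} for $Z$ if $\|v\|_\infty\le3$ and $J_Z(v)\le e^{-\ell/2}$.
\end{definition}

\subsection{A Smoothing Lemma for Monoids}

We show that $J_Z$ is exponentially small outside $O(s)$ directions. We first find a random move that is spread out in every direction of a suitable ellipsoid.

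\begin{lemma}\label{lem:coupling}
Let $\kappa=1/(48\ell)$. For every tuple $Z$ there are a matrix $0\prec\Sigma\preceq\ell I$, with at most $4s+4$ eigenvalues below $\ell/2$, and a pair $(G,G')$ of random vectors, each distributed as $\Nor(0,\Sigma)$, such that:
\begin{enumerate}[label=(\roman*)]
\item $G-G'$ is a $20\ell$-move with probability at least $1-e^{-20\ell}$;
\item $\E\ip v{G-G'}^2\ge2\kappa\,(v^\top\Sigma v-\varepsilon\|v\|^2)$ for all $v\in\R^r$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $X_0\sim\Nor(0,\ell I)$ and $c=c_{10\ell}(X_0)$. We build a list $Y$ of noisy linear observations of $X_0$, starting from the empty list. Let $\Sigma$ be the covariance of $X_0$ given $Y$, which is a deterministic matrix. As long as some $v$ satisfies
\[
v^\top\Sigma v=1,\qquad\|v\|^2\le1/\varepsilon,\qquad\E\Var\big(\ip v{X_0}\mid c,Y\big)<\kappa,
\]
append to $Y$ the value $\ip v{X_0}$ plus an independent standard Gaussian. The choice of $v$ does not depend on the observed values.

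A step adds $vv^\top$ to $\Sigma^{-1}$, and so doubles $\det\Sigma^{-1}$. By the capacity bound for the Gaussian channel, it increases $I(X_0;Y\mid c)$ by at most $\frac12\log_2(1+\kappa)\le\kappa$ bits. Write the eigenvalues of $\Sigma$ after $j$ steps as $\ell/(1+\lambda_i)$. Then
\[
j=\sum_i\log_2(1+\lambda_i),\qquad0\le\lambda_i\le\ell j/\varepsilon,\qquad I(X_0;Y\mid c)\le\kappa j .
\]
Put $\rho=\sum_i\log_2(1+\min\{\lambda_i,1\})\le r$. While $j\le e^\ell$ we have $\log_2(1+\lambda_i)\le12\ell$, and hence $j\le12\ell\rho$. Since $12\ell r<e^\ell-1$, the process stops, and $j\le12\ell\rho$ holds at the end.

We now bound $\rho$. Let $\Phi=X_0\bmod1$. The label $c$ consists of $\Phi$ and at most $s$ further bits, so
\[
I(X_0;Y\mid\Phi)\le s+I(X_0;Y\mid c)\le s+\rho/4 .
\]
In an eigenbasis of $\Sigma$, observing $Y$ is equivalent to observing each coordinate of $X_0$ with independent Gaussian noise, at signal-to-noise ratio $\lambda_i$. Add more noise to lower these ratios to $\min\{\lambda_i,1\}$, and call the result $Y'$. Then $I(X_0;Y')=\rho/2$.

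Given $Y'$, the vector $X_0$ is Gaussian with covariance $\succeq(\ell/2)I$. By Poisson summation, $\Nor(0,(\ell/2)I)$ modulo $1$ has density at most $(1+e^{-\ell})^r\le2$ on the torus, and convolution preserves this bound. So the differential entropy of $\Phi$ given $Y'$ is at least $-1$, while that of $\Phi$ is at most $0$. Therefore $I(\Phi;Y')\le1$, and
\[
\rho/2=I(\Phi;Y')+I(X_0;Y'\mid\Phi)\le1+s+\rho/4 .
\]
Thus $\rho\le4s+4$. Each eigenvalue of $\Sigma$ below $\ell/2$ contributes $1$ to $\rho$, which gives the claim on eigenvalues.

Finally, let $X_0'$ be a conditionally independent copy of $X_0$ given $(c,Y)$. Put $G=X_0-\E[X_0\mid Y]$ and $G'=X_0'-\E[X_0\mid Y]$. Both have law $\Nor(0,\Sigma)$. The points $X_0$ and $X_0'$ have the same label, and both lie in $[-10\ell,10\ell]^r$ except with probability $4re^{-50\ell}$. So (i) follows from \ref{P2}. Moreover, $\E\ip v{G-G'}^2=2\,\E\Var(\ip v{X_0}\mid c,Y)$. If $v^\top\Sigma v\ge\varepsilon\|v\|^2$, then (ii) follows from the stopping rule after scaling $v$. Otherwise it is trivial.
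\end{proof}

Next, take a smooth function that is invariant under moves. The move $G-G'$ would detect a large linear part, so the gradient of the function is bounded by its Hessian. Derivatives of an invariant function are invariant too, so this bound can be iterated.

\begin{lemma}[Smoothing]\label{lem:smooth}
For every tuple $Z$, the form $J_Z$ has at most $4s+4$ eigenvalues larger than $\eta$.
\end{lemma}
\begin{proof}
Take $\Sigma,G,G'$ from Lemma~\ref{lem:coupling}. Let $X_1\sim\Nor(0,TI-\Sigma)$ be independent of $(G,G')$. Its covariance is $\succeq(T/2)I$, and both $G+X_1$ and $G'+X_1$ are distributed as $X$.

Let $\varphi:\R^r\to[-1,1]$ be any measurable function of the label $c_b$, and let $\psi(x)=\E\varphi(x+X_1)$. Define
\[
F_k=(\Sigma^{1/2})^{\otimes k}\,\nabla^k\psi,\qquad e_k=\E\|F_k(G)\|^2,\qquad\beta_k=k!\,(2\ell/T)^k .
\]
By \ref{G2} and $\Sigma\preceq\ell I$, we have $\|F_k\|^2\le\beta_k$ everywhere. For $k<9\ell$ we also have $\|\nabla F_k\|^2\le\beta_{k+1}\le\beta_k$.

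The tensors $F_k$ are almost invariant. Put $u=G-G'$. Conditionally on $(G,G')$, apply \ref{G2} at the point $G'$ to $\zeta(y)=\varphi(y+u)-\varphi(y)$. By \ref{P3}, $\zeta(G'+X_1)=0$ whenever $u$ is a $20\ell$-move and $\|G'+X_1\|_\infty\le b/2$. With Lemma~\ref{lem:coupling}(i) and \eqref{eq:tail}, this gives
\begin{equation}\label{eq:inv}
\E\|F_k(G)-F_k(G')\|^2\le8e^{-20\ell}\beta_k\le\varepsilon\beta_k .
\end{equation}

Let $F$ be one entry of $F_k$, and take $v$ and $h$ as in \ref{G1}. Write $F(x)=\E F(G)+\ip vx+R(x)$, so that $\E R(G)^2\le h/2$. Then $\ip v{G-G'}=F(G)-F(G')-R(G)+R(G')$, and Lemma~\ref{lem:coupling}(ii) gives
\[
2\kappa\,(v^\top\Sigma v-\varepsilon\|v\|^2)\le3\,\E\big(F(G)-F(G')\big)^2+3h .
\]
Insert this in the second inequality of \ref{G1}, and sum over the entries of $F_k$. The values $h$ add up to $e_{k+2}$, and the values $\|v\|^2$ add up to at most $\beta_k$. Using \eqref{eq:inv}, we obtain
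\[
e_{k+1}\le\Big(1+\frac3{2\kappa}\Big)(e_{k+2}+\varepsilon\beta_k)\le144\ell\,(e_{k+2}+\varepsilon\beta_k)\qquad(0\le k<9\ell).
\]
By the choice of $T$, we have $(144\ell)^k\beta_k\le(288\,\ell^2k/T)^k\le2^{-k}$ for $k\le10\ell$. Iterating the recurrence, and using $e_{9\ell+1}\le\beta_{9\ell+1}$ at the end, yields
\[
e_1\le288\,\ell\varepsilon+2^{-9\ell}\le289\,\ell\varepsilon .
\]

Let $W$ be the span of the eigenvectors of $\Sigma$ with eigenvalue at least $\ell/2$, and let $v\in W$ be a unit vector. Gaussian integration by parts gives
\[
\big|\E[\varphi(X)\ip vX]\big|=T\,\big|\ip v{\E\nabla\psi(G)}\big|\le T\,\|\Sigma^{-1/2}v\|\sqrt{e_1}\le25\,Te^{-3\ell}.
\]
Let $\xi=\E[\ip vX\mid c_b(X)]$. Taking $\varphi$ to be the sign of $\xi$ shows that $\E|\xi|\le25\,Te^{-3\ell}$. Also $\E\xi^4\le3T^2$. By H\"older's inequality,
\[
J_Z(v)=\E\xi^2/T\le(\E|\xi|)^{2/3}(\E\xi^4)^{1/3}/T=O(\ell e^{-2\ell})\le\eta .
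\]
Since $W$ has codimension at most $4s+4$, the lemma follows.
\end{proof}

\subsection{From Soft Directions to Linear Maps}

A path made of soft vectors can be followed closely by moves, however far it travels.

\begin{lemma}\label{lem:track}
Let $v_1,\dots,v_t$ be soft for $Z$, with $t\le2n$. Let $y_0=0,y_1,\dots,y_{tQ}$ be the path that takes $Q$ steps equal to $v_1/Q$, then $Q$ steps equal to $v_2/Q$, and so on. There are $2b$-moves $u_1,\dots,u_{tQ}$ such that $\|y_i-(u_1+\dots+u_i)\|_\infty\le b$ for all $i$.
\end{lemma}
\begin{proof}
Let $w=v_j/Q$ be a step, and put $\tau=\|w\|^2/T\le9D/Q^2$. The likelihood ratio of $X+w$ with respect to $X$ is $R=\exp(\ip wX/T-\tau/2)$. It satisfies $\E(R-1-\ip wX/T)^2=e^\tau-1-\tau\le\tau^2$. So the total variation distance between $c_b(X+w)$ and $c_b(X)$ is at most
\[
\E\big|\E[R-1\mid c_b(X)]\big|\le\sqrt{J_Z(w)/T}+\tau\le2e^{-\ell/4}/Q .
\]
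Gluing maximal couplings gives random vectors $X^{0},\dots,X^{tQ}$, each distributed as $X$, such that each equality
\[
c_b(X^{i-1}+y_i-y_{i-1})=c_b(X^{i})
\]
fails with probability at most $2e^{-\ell/4}/Q$. We have $4ne^{-\ell/4}+(2nQ+1)e^{-20\ell}<1$. By \eqref{eq:tail}, there is thus an outcome in which all these equalities hold and $\|X^i\|_\infty\le b/2$ for all $i$. In this outcome $u_i=X^{i-1}+y_i-y_{i-1}-X^i$ is a $2b$-move by \ref{P2}, and $y_i-(u_1+\dots+u_i)=X^i-X^0$.
\end{proof}

\begin{definition}\label{def:handle}
A tuple $Z$ of length $r$ \emph{handles} $x\in U$ if there are $g(x)\in\{-1,0,1\}^r$ and $\alpha(x)\in Q^{-1}\Z^r$ such that
\[
\sigma(x)+\sigma_Z(\one)=\sigma_Z(\one+g(x)),\qquad\|\alpha(x)\|\le2,\qquad g(x)-\alpha(x)\text{ is soft for }Z .
\]
Fix such vectors for each handled $x$. For a multiset $a$ of handled elements, let
\[
\Lambda_Z(a)=\sum_xa_x\,\big(g(x),\,Q\alpha(x)\big)\in\Z^{2r}.
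\]
\end{definition}

The next lemma says that, with $B$ copies of $Z$ as a catalyst, the linear map $\Lambda_Z$ determines the class.

\begin{lemma}\label{lem:linear}
Let $a,a'$ be multisets of size at most $n$ whose elements are handled by $Z$. If $\Lambda_Z(a)=\Lambda_Z(a')$, then $\sigma(a)+B\sigma(Z)=\sigma(a')+B\sigma(Z)$.
\end{lemma}
\begin{proof}
List the elements of $a$ and $a'$, with multiplicity, as $x_1,\dots,x_t$. Let $\theta_j=1$ for those from $a$ and $\theta_j=-1$ for those from $a'$. Then $\sum_j\theta_jg(x_j)=\sum_j\theta_j\alpha(x_j)=0$. By Corollary~\ref{cor:order}, we can order the list so that every prefix sum of the $\theta_j\alpha(x_j)$ has $\ell_\infty$ norm $O(\ell)$, hence at most $b$.

Let $y_0,\dots,y_L$, with $L=tQ$, be the path of Lemma~\ref{lem:track} for $v_j=\theta_j(g(x_j)-\alpha(x_j))$. It has $y_L=0$ and $\|y_i\|_\infty\le6n\le Q$. For $h=0,\dots,Q$, the vectors $(h/Q)v_j$ are soft as well. So there are $2b$-moves $u^h_i$ whose prefix sums $S^h_i$ satisfy
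\[
\|S^h_i-(h/Q)\,y_i\|_\infty\le b .
\]
For $h=0$ we take all moves to be zero. It follows that $\|S^h_L\|_\infty\le b$ and $\|S^{h+1}_i-S^h_i\|_\infty\le2b+1$.

\emph{Step 1: turning $a$ into $a'$.} We keep a multiset $e$ and a vector $p$, starting from $e=a$ and $p=B\one$. For $j=1,\dots,t$, do the following. Remove one copy of $x_j$ from $e$ if $\theta_j=1$, and add one otherwise. At the same time add $\theta_jg(x_j)$ to $p$. Then subtract from $p$, one at a time, the moves $u^Q_i$ with $(j-1)Q<i\le jQ$. During round $j$, the vector $p$ takes the values
\[
B\one+\sum_{j'\le j}\theta_{j'}\alpha(x_{j'})+(y_{jQ}-y_i)+(y_i-S^Q_i),\qquad(j-1)Q\le i\le jQ .
\]
All their entries are at least $B-2b-3\ge2b$. By Definition~\ref{def:handle} and \ref{P1}, no operation changes $\sigma(e)+\sigma_Z(p)$. Hence
\begin{equation}\label{eq:step1}
\sigma(a)+\sigma_Z(B\one)=\sigma(a')+\sigma_Z(B\one-S^Q_L).
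\end{equation}

\emph{Step 2: restoring the catalyst.} We shrink the closed path to a point. Fix $h<Q$, and put
\[
p_i=B\one-S^h_L-(S^{h+1}_i-S^h_i).
\]
Then $p_0=B\one-S^h_L$, $\;p_L=B\one-S^{h+1}_L$, and $p_i=p_{i-1}+u^h_i-u^{h+1}_i$. All entries of $p_{i-1}$ and of $p_{i-1}+u^h_i$ are at least $B-5b-1\ge2b$. So \ref{P1} gives $\sigma_Z(p_0)=\sigma_Z(p_L)$. As this holds for every $h$, and $S^0_L=0$, we get $\sigma_Z(B\one-S^Q_L)=\sigma_Z(B\one)$. Together with \eqref{eq:step1}, this proves the lemma.
\end{proof}

It remains to see that handled elements are common. In a sequence $z_1,\dots,z_D$, call position $r+1$ \emph{good} if the prefix $Z_r=(z_1,\dots,z_r)$ handles $z_{r+1}$. Position $1$ is never good.

\begin{lemma}\label{lem:most}
Put any $D$ distinct elements of $U$ in uniformly random order. With probability at least $1/2$, at least $D/2$ positions are good.
\end{lemma}
\begin{proof}
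For $d\le r\le D$, let $A_r$ be the matrix of $J_{Z_r}$ restricted to the first $d$ coordinates, plus $\eta I$. By \eqref{eq:mono}, $A_{r+1}\preceq A_r$. Also $\eta^d\le\det A_r\le2^d$. Call $r\in\{d,\dots,D-1\}$ \emph{stable} if $\det A_r\le2\det A_{r+1}$; in that case $A_r\preceq2A_{r+1}$. In every order, all but at most $d+d\log_2(2/\eta)\le D/10$ of the values $r\in\{0,\dots,D-1\}$ are stable.

Fix $r\in\{d,\dots,D-1\}$. Condition on $z_{d+1},\dots,z_r$ and on the unordered set $V=\{z_1,\dots,z_d,z_{r+1}\}$. This fixes the restriction $J$ of $J_{Z_{r+1}}$ to $\R^V$, and leaves $z_{r+1}$ uniform in $V$. Let $\Pi$ be the orthogonal projection onto the eigenvectors of $J$ with eigenvalue above $\eta$. By Lemma~\ref{lem:smooth} and interlacing, $\Pi$ has rank at most $4s+4\le5s$. Moreover,
\begin{equation}\label{eq:J}
J(w)\le\|\Pi w\|^2+\eta\|w\|^2\qquad(w\in\R^V).
\end{equation}
Consider two properties of an element $x\in V$:
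\begin{enumerate}[label=(\alph*)]
\item $\Pi_{xx}\le1/2$;
\item there are $E,E'\subseteq V$ with $x\in E\setminus E'$, $\;\sigma(E)=\sigma(E')$ and $\|\Pi(\one_E-\one_{E'})\|\le\eta$.
\end{enumerate}
Since $\Pi$ has trace at most $5s$, at most $10s$ elements fail (a). For (b), cut the range of $\Pi$ into cubes of diameter $\eta$. The vectors $\Pi\one_E$ have norm at most $\sqrt{d+1}$, so they meet at most $(3\sqrt{5s(d+1)}/\eta)^{5s}\le2^{10s\ell}$ cubes. Two distinct sets of elements that fail (b) cannot share both their class and their cube, since an element of their symmetric difference would then satisfy (b). So at most $s+10s\ell$ elements fail (b). In total, at most $d/10$ elements fail one of the properties. Hence $x=z_{r+1}$ has both with probability at least $9/10$.

Suppose that it does, and that $r$ is stable. We show that position $r+1$ is good. By (a), the vector $w=(I-\Pi)\one_{\{x\}}/(1-\Pi_{xx})$ satisfies $w_x=1$, $\Pi w=0$ and $\|w\|^2\le2$. So $w=\one_{\{x\}}-\alpha_0$, where $\alpha_0$ is supported on the first $d$ coordinates and $\|\alpha_0\|\le1$.

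With $E,E'$ from (b), let $g=\one_{E'}-\one_{E\setminus\{x\}}$. Adding $\sigma(Z_r\setminus E)$ to both sides of $\sigma(E)=\sigma(E')$ gives $\sigma(x)+\sigma_{Z_r}(\one)=\sigma_{Z_r}(\one+g)$. The vector $g-\alpha_0=w-(\one_E-\one_{E'})$ is supported on the first $d$ coordinates and has squared norm at most $2d$. By \eqref{eq:J}, $J(g-\alpha_0)\le3d\eta$. Stability now gives
\[
J_{Z_r}(g-\alpha_0)\le2\,(3d\eta+2d\eta)=10d\eta .
\]
Round $\alpha_0$ to a nearest point $\alpha\in Q^{-1}\Z^r$. Then $\|\alpha\|\le2$ and $\sqrt{J_{Z_r}(g-\alpha)}\le\sqrt{10d\eta}+\sqrt d/Q\le e^{-\ell/4}$. So $Z_r$ handles $x$.

The expected number of positions that are not good is therefore at most $D/5$. Markov's inequality completes the proof.
\end{proof}

\subsection{Finding the Catalyst in the Input}

Let $P\subseteq U$ with $|P|\ge K$. A set $Z\subseteq P$ is \emph{absorbed} in $P$ if, for a uniformly random $K$-subset $Y$ of $P$, the class $\sigma(Z)$ divides $\sigma(Y)$ with probability at least $1-\eta$. Subsets of an absorbed set are absorbed.

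\begin{lemma}\label{lem:absorb}
A uniformly random $D$-subset of $P$ is absorbed with probability at least $2^{-41D}$.
\end{lemma}
\begin{proof}
Let $m=40D$ and $t=25600\,\ell$, so that $K=(t+1)m$. For disjoint $m$-subsets $V,Y$ of $P$, fix a largest set $C(V,Y)\subseteq V$ whose class divides $\sigma(Y)$.

Choose $(V,Y)$ uniformly, and condition on $V\cup Y$. Call $Y$ \emph{isolated} if every $m$-subset $Y'\subseteq V\cup Y$ with $\sigma(Y')=\sigma(Y)$ has $|Y'\setminus Y|<m/10$. A class with an isolated member contains at most $\big(\sum_{i<m/10}\binom mi\big)^2\le2^{0.94m}$ of these $m$-subsets. So $Y$ is isolated with probability at most $2^{s+0.94m}/\binom{2m}m\le1/4$. If $Y$ is not isolated, some $Y'$ in its class has $|Y'\cap V|\ge m/10$. Since $\sigma(Y'\cap V)$ divides $\sigma(Y')=\sigma(Y)$, we then have $|C(V,Y)|\ge m/10$.

It follows that at least half of the sets $V$ satisfy $\E_Y|C(V,Y)|\ge m/20$. Each such $V$ contains a set $Z$ of $m/40=D$ elements, each of which lies in $C(V,Y)$ with probability at least $1/40$. We claim that $Z$ is absorbed.

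A uniformly random $K$-subset of $P$ has at least $tm$ elements outside $V$. Choosing among them at random gives uniformly random disjoint $m$-subsets $Y_1,\dots,Y_t$ of $P\setminus V$. By Theorem~\ref{thm:FK}, every $z\in Z$ lies in some $C(V,Y_i)$, except with probability $2De^{-t/12800}\le\eta$. In that case, partition $Z$ into parts $Z^i\subseteq C(V,Y_i)$. Each $\sigma(Z^i)$ divides $\sigma(Y_i)$. Hence $\sigma(Z)$ divides $\sum_i\sigma(Y_i)$, which divides the class of the $K$-subset. This proves the claim.

A random $D$-subset of a random $V$ is uniform in $P$. With probability at least $2^{-m-1}\ge2^{-41D}$, the set $V$ is as above and the $D$-subset is its $Z$.
\end{proof}

This probability is tiny. It is enough because Lemma~\ref{lem:most} holds for \emph{every} set of $D$ elements.

\begin{lemma}\label{lem:level}
Let $\gamma=2^{-90}$. Every $P\subseteq U$ with $|P|\ge K$ contains a tuple that is absorbed in $P$ and handles at least $\gamma|P|$ elements of $P$.
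\end{lemma}
\begin{proof}
Suppose not. Draw $z_1,\dots,z_D$ from $P$ without replacement. Let $\mathcal E$ be the event that they form an absorbed set and that at least $D/2$ positions are good. By Lemmas~\ref{lem:most} and~\ref{lem:absorb}, $\Pr[\mathcal E]\ge2^{-42D}$.

On $\mathcal E$, every prefix is absorbed. Given an absorbed prefix, the next position is good with probability at most $\gamma|P|/(|P|-D)\le2\gamma$. A union bound over the sets of $D/2$ positions gives $\Pr[\mathcal E]\le2^D(2\gamma)^{D/2}=2^{-43.5D}$, a contradiction.
\end{proof}

\subsection{Performance Analysis over Fully-Dynamic Data Streams}\label{ssec:analysis}

\paragraph{The levels.}
Let $K^*=4BK$ and $P_0=U$. While $|P_j|>K^*$, take the tuple $Z^{(j)}$ that Lemma~\ref{lem:level} gives for $P_j$. Split $P_j$ uniformly at random into two halves, whose sizes differ by at most one. Choose a half that contains at least half of the elements of $P_j$ handled by $Z^{(j)}$, and let $H_j$ be the set of handled elements in it. Put $P_{j+1}=P_j\setminus H_j$.

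There are $O(\log N)$ levels, since $|H_j|\ge\gamma|P_j|/2$. Note that $P_{j+1}$ contains the whole of the other half.

\paragraph{The counters.}
Fix a prime $q\in[e^{2\ell},2e^{2\ell}]$ and a uniformly random $\omega\in\mathbb F_q$. For the current multiset $a$ we store, modulo $q$:
\begin{enumerate}[label=(\roman*)]
\item for each level $j$ but the last, the vector $\Lambda_{Z^{(j)}}(a|_{H_j})$;
\item for each level $j$, the power sums $\sum_{x\in P_j}a_xx^i$ for $0\le i<2K^*$, and the fingerprint $\sum_{x\in P_j}a_x\omega^x$.
\end{enumerate}
The entries in (i) have absolute value at most $2Qn<q/2$, so they are known as integers. All counters are linear in $a$. There are $O(K^*\log N)=O(s\ell^6)$ of them, each of $O(\ell)$ bits. The \textsc{insert} and \textsc{delete} operations add or subtract one column of the sketching matrix.

\paragraph{The \textsc{get\_signature} operation.}
By the Vandermonde determinant, at most one vector in $\mathbb F_q^{P_j}$ with at most $K^*$ nonzero entries has the power sums of level $j$. The level \emph{accepts} if such a vector exists and also has the stored fingerprint. The last level always accepts. Let $j^*$ be the first level that accepts, and let $a^*$ be its vector, with entries read in $\{0,\dots,q-1\}$.

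For each $j<j^*$, pick any multiset $a'_j$ on $H_j$, of size at most $n$, that has the stored value of $\Lambda_{Z^{(j)}}$. Return the signature of the class
\begin{equation}\label{eq:out}
\sigma(a^*)+\sum_{j<j^*}\sigma(a'_j).
\end{equation}

\begin{lemma}\label{lem:correct}
Let $a=\pi a_0$, where $a_0$ is a fixed multiset of size at most $n$ and $\pi$ is a uniformly random permutation of $U$, independent of the sketch. With probability at least $1-\delta$, the class \eqref{eq:out} equals $\sigma(a)$.
\end{lemma}
\begin{proof}
Call level $j$ \emph{dense} if $a|_{P_j}$ has more than $K^*$ nonzero entries. A level that is not dense accepts, with the correct vector. A dense level accepts only if $\omega$ is a root of a nonzero polynomial of degree at most $N$ that does not depend on $\omega$. This has probability at most $N/q$.

We claim that, except with probability $(2B+1)\eta$,
\begin{equation}\label{eq:div}
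\text{if level $j$ is dense, then $B\sigma(Z^{(j)})$ divides $\sigma(a|_{P_{j+1}})$.}
\end{equation}
Condition on $P_j$, which fixes $Z^{(j)}$, and on the size $\nu>K^*$ of the support of $a|_{P_j}$. This support is then a uniformly random $\nu$-subset of $P_j$. The random halving splits it into two parts. By the hypergeometric tail bound, both have size at least $\nu/4\ge BK$, except with probability $\eta$.

By symmetry, each part is a uniformly random subset of $P_j$ given its size. So we can choose $B$ disjoint $K$-subsets inside each part, each of them uniform in $P_j$. Since $Z^{(j)}$ is absorbed, its class divides the classes of all these $2B$ subsets, except with probability $2B\eta$. Then $B\sigma(Z^{(j)})$ divides the class of each part. One of the two parts lies in $P_{j+1}$, which proves \eqref{eq:div}.

There are at most $N$ levels, and $N\big((2B+1)\eta+N/q\big)\le\delta$. So assume that none of these failures occurs. Then $a^*=a|_{P_{j^*}}$, and every level $j<j^*$ is dense. For such $j$, Lemma~\ref{lem:linear} and \eqref{eq:div} give
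\[
\sigma(a|_{P_j})=\sigma(a|_{H_j})+\sigma(a|_{P_{j+1}})=\sigma(a'_j)+\sigma(a|_{P_{j+1}}).
\]
Applying this for $j=0,\dots,j^*-1$ shows that $\sigma(a)$ equals \eqref{eq:out}.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $\Sig$ be a hash-based random signature all of whose outcomes are $s$-incremental. There is a randomized linear sketch, over a prime field, that maintains $\Sig$ for any collection of multisets over legal fully-dynamic streams, with the following guarantees.
\begin{itemize}
\item Memory usage: $O\big(s\log^7(nN/\delta)\big)$ bits per multiset.
\item Recovery queries: none.
\item Response quality: each query on a multiset $a$ returns exactly $\Sig(a)$, with probability at least $1-\delta$.
\end{itemize}
\end{theorem}
\begin{proof}
Draw a uniformly random permutation $\pi$, independent of $\Sig$, and put $\Sig_0=\Sig\circ\pi^{-1}$. Since $\Sig$ is hash-based, the law of $\Sig_0$ given $\pi$ does not depend on $\pi$. So $\Sig_0$ and $\pi$ are independent. Build the sketch for $\Sig_0$, and feed it $\pi(x)$ whenever $x$ is updated. Its content is a linear function of the current multiset $a$. By Lemma~\ref{lem:correct}, applied conditionally on $\Sig_0$, a query returns $\Sig_0(\pi a)=\Sig(a)$ with probability at least $1-\delta$.
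\end{proof}

All multisets use the same outcome of $\Sig$. With $\delta$ inverse polynomial, polynomially many SE and ACP queries therefore receive, with high probability, the same answers as in the static setting. Without hashing, we can supply the catalyst ourselves.

\begin{theorem}\label{thm:worst}
For every $s$-incremental signature there are a multiset $c$ of size $O(s\log^5(nN))$ and a linear sketch of $O(s\log^7(nN))$ bits such that, for every multiset $a$ with $|a+c|\le n$, the sketch of $a$ determines $\Sig(a+c)$.
\end{theorem}
\begin{proof}
Take $\delta=1/2$ and fix any outcome of the construction. Let $c$ consist of $B$ copies of each $Z^{(j)}$, so that $|c|=O(BD\log N)$. The last level has at most $K^*$ elements, so its power sums determine the restriction of $a$ to it. For every other level, pick $a'_j$ as in \textsc{get\_signature}. Since $B\sigma(Z^{(j)})$ divides $\sigma(c)$, Lemma~\ref{lem:linear} gives $\sigma(a|_{H_j})+\sigma(c)=\sigma(a'_j)+\sigma(c)$. Replacing each $a|_{H_j}$ by $a'_j$, one level at a time, therefore leaves $\sigma(a+c)$ unchanged.
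\end{proof}

\paragraph{What cannot be improved.}
One cannot drop both the hashing and the padding. Let $\Sig(A)=\max A$. Suppose that Alice inserts a set $A$ and sends the memory to Bob, who knows $x$ and the elements of $A$ above $x$. By deleting them he learns whether $x\in A$. This solves Augmented Indexing, which needs $\Omega(N)$ bits \cite{MNSW}.

Some overhead is also necessary in Theorem~\ref{thm:main}. One \minht\ value takes $O(\log N)$ bits under insertions. It identifies an element of the set, and finding one over legal streams takes $\Omega(\log^2N)$ bits \cite{KNPWWY}.

\section{Non-Legal Streams with Recovery}\label{sec:nonlegal}

We now allow the stream to insert an element that is present, or to delete one that is absent; such an update leaves the set $A$ unchanged. Here recovery cannot be avoided, even for \minht. Deleting all of $U\setminus\{x\}$ and asking for the signature reveals whether $x\in A$, so an algorithm without recovery needs $\Omega(N)$ bits.

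A signature is \emph{duplicate-insensitive} if it depends only on the support of the multiset. We regard it as a function on all subsets of $U$. An element $x$ is \emph{redundant} for a set $S$ if $\Sig(E\cup\{x\})=\Sig(E)$ for all $E\supseteq S$. It is then redundant for every superset of $S$. The \emph{rank} is the largest size of a set $S$ in which no $x$ is redundant for $S\setminus\{x\}$ (compare \cite{CNSSS}). For example, $k$-\minht\ and $k$ sampled bits both have rank at most $k$.

\begin{lemma}\label{lem:bottom}
For every duplicate-insensitive signature of rank at most $k$, where $k\ge1$, there is an ordering of $U$ with the following property. Let $w$ be a positive multiple of $2k$, and let $A$ be a uniformly random set of any fixed size. With probability at least $1-4k\,2^{-w/(2k)}$, the set $A$ has the same signature as its first $\min\{w,|A|\}$ elements.
\end{lemma}
\begin{proof}
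We build the ordering from the end. Let $P$ be the set of elements not yet placed. If $|P|<2k$, order it arbitrarily. Otherwise, in any $2k$-subset of $P$ at most $k$ elements are not redundant for the others, by the definition of rank. By averaging, some $x\in P$ is redundant for a uniformly random $(2k-1)$-subset of $P\setminus\{x\}$ with probability at least $1/2$. Place this $x$ last among $P$.

Let $i\ge w$, and condition on the $(i+1)$-th element of $A$ being $x$. The first $i$ elements of $A$ form a uniformly random $i$-subset of the elements before $x$. Such a subset can be coupled to contain $\lfloor i/(2k)\rfloor$ independent uniform $(2k-1)$-subsets. So $x$ fails to be redundant for it with probability at most $2^{-\lfloor i/(2k)\rfloor}$. These bounds add up to at most $4k\,2^{-w/(2k)}$. If there is no failure, we can remove the elements after the $w$-th, from last to first, without changing the signature.
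\end{proof}

It now suffices to run a single threshold buffer, of the kind used in \cite{CGPS}, on this ordering.

\begin{theorem}\label{thm:nonlegal}
Let $\Sig$ be a hash-based random signature whose outcomes are duplicate-insensitive and of rank at most $k$. Over an arbitrary stream of length $L$ that starts from the empty set, $\Sig$ can be maintained with $O(k\log(NL/\delta))$ words of $O(\log N)$ bits. With probability at least $1-\delta$, every query is answered exactly, and the total number of elements read by recovery queries is at most the number of deletions.
\end{theorem}
\begin{proof}
We may assume $1\le k\le N$. Define $\pi$ and $\Sig_0$ as in the proof of Theorem~\ref{thm:main}. The \emph{priority} of $x$ is the position of $\pi(x)$ in the ordering that Lemma~\ref{lem:bottom} gives for $\Sig_0$. The priorities form a uniformly random permutation of $[N]$. Let $w=2k\lceil C\ln(NL/\delta)\rceil$ for a large constant $C$.

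The buffer holds exactly the elements of $A$ with priority at most a threshold $\theta$, which is initially $N$. This invariant is easy to keep, even under non-legal updates. The threshold is reset in two cases.
\begin{itemize}
\item If the buffer exceeds $16w$ elements, we keep the first $16w$ and set $\theta$ to the last priority kept.
\item If $\theta<N$ and the buffer falls below $w$ elements, we make a recovery query. If $|A|\le16w$, we keep all of $A$ and set $\theta=N$. Otherwise we keep the first $16w$ elements and set $\theta$ to the last priority kept.
\end{itemize}
The buffer always contains the first $\min\{w,|A|\}$ elements of $A$, and a query returns their signature. By Lemma~\ref{lem:bottom}, all answers are exact with probability at least $1-\delta/2$.

Let $A_t$ be the set at time $t$. For fixed $t$ and $\theta$, the number $\chi$ of its elements with priority at most $\theta$ is hypergeometric, with mean $\mu=\theta|A_t|/N$. By Chernoff bounds, with probability at least $1-\delta/2$ the following holds for all $t\le L$ and $\theta\in[N]$: if $\chi\ge16w$ then $\mu\ge8w$, and if $\chi<w$ then $\mu\le4w$.

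Suppose that this holds, and that a recovery occurs at time $t$. The current threshold was set at some time $t_0<t$, when exactly $16w$ elements had priority at most $\theta$. Hence $|A_{t_0}|\ge2|A_t|$. So the interval $(t_0,t]$ contains at least $|A_t|$ deletions, and they pay for the recovery. These intervals are disjoint, because each recovery resets the threshold.
\end{proof}

\section{Future Work}\label{sec:future}

The overhead in Theorem~\ref{thm:main} lies between one and seven logarithmic factors, and its true value is open. It would also be useful to know for which signatures the sketch can be built and decoded in polynomial time, given access to the insertion procedure.

On non-legal streams, Theorem~\ref{thm:nonlegal} covers bit sampling for the Hamming distance. It does not cover SimHash, which is sensitive to duplicates. Characterizing all signatures that can be maintained there with small memory and few recoveries remains open.

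\end{document}
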